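# Error Exponents of Local Interpolation for a Linear Sink without Position Information: Kriging Can Lose to the Nearest Neighbor

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sink that does not know where its sensors are can still reconstruct a field if the sensors interpolate it onto a predetermined grid. We ask which local interpolator serves such a sink best. We consider a band-limited field, planar Poisson sensors of density $\rho$, and a sink that chooses the grid freely and processes the values linearly. Each value is computed from a disc holding $a\log\rho$ sensors on average, or from the nearest sensor if the disc is empty. For noiseless measurements, the least mean squared error among translation-invariant interpolators with weights summing to one and bounded output power is $\rho^{-3-a+o(1)}$. Ordinary kriging gives only $\rho^{-2-a+o(1)}$, and for $a<1$ it is worse than copying the nearest sensor. The optimal exponent is attained by kriging at a target displaced by a gradient field. We also find the exponents under measurement noise, show that a fixed number of nearest neighbors with bounded weights cannot beat $\rho^{-3}$, and carry the improved rate over to compressed sensing of sparse periodic fields.**

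## I. Introduction

In a dense wireless sensor network, reporting the sensor positions can cost as much as reporting the measurements. Lindberg, Graell i Amat, and Wymeersch [1] avoid this cost by letting the sensors interpolate the field at locations fixed in advance. The interpolated values are projected at random, summed by ratio consensus, and decoded at the sink. Their analysis uses nearest neighbor sensing (NNS), whose pointwise squared error is of order $1/\rho$ without noise. They observe that kriging [2] has a much smaller pointwise error, and expect it to improve the reconstruction too.

However, a sink can filter out every error outside the band of the field. What matters to it is the spectrum of the interpolation error, which kriging does not try to control. This raises two questions. Does kriging help the sink? What is the best interpolator for a given amount of local communication?

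Related work falls into three groups. The first studies reconstruction from uncertain or unknown positions [3], [4]. The second studies local interpolators: their ensemble average is a linear filter [5], and the jumps of moving-neighborhood kriging can be removed by tapering [6], [7]. The third studies integrals of nearest neighbor approximations. On the line these reduce to the trapezoidal rule [8]. In the plane, Leluc *et al.* [9] obtain a squared error of order $\rho^{-2}$ for Lipschitz integrands, and ask about smoother ones. Klatt *et al.* [10] prove that moving Lebesgue measure to nearest neighbors gives a hyperuniform measure, and Lotz and Klatt [11] obtain higher orders for transports that match moments.

The first group does not optimize over in-network processing, the second concerns means and continuity, and the third treats particular constructions or sufficient conditions. To our knowledge, none gives a converse over all interpolators of a given radius, or the in-band error of local kriging.

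Our contributions, for the model of Section II, are (i) a converse for all interpolators of a given radius and bounded output power; (ii) the exact error exponent of ordinary kriging, which misses this converse by a factor of $\rho$ at low noise; (iii) an interpolator that uses the same sensors and attains the optimal exponent; (iv) related bounds for $k$ nearest neighbors and a recovery guarantee for compressed sensing.

*Notation:* $B(s,r)$ is the closed disc with center $s$ and radius $r$, and $e_1,e_2$ are the coordinate vectors. Positive constants $c,C$ may depend on fixed parameters, but never on $\rho$, $R$, or $\sigma$. We write $\asymp$ for equality up to such constants. The root mean square of $Z$ over the field, with the sensors held fixed, is $\|Z\|_x$.

## II. System Model

The sensors form a Poisson process $\Lambda$ of density $\rho$ in $\mathbb R^2$. The field $x$ is real, zero-mean, wide-sense stationary, and independent of $\Lambda$, with
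$$\mathbb E\,x(s)x(0)=\int e^{i\xi\cdot s}W(\xi)\,d\xi .$$
The spectrum $W$ vanishes outside $\mathcal B=B(0,1)$ and lies between two positive constants on $\mathcal B$. We take a version of $x$ with smooth paths. The sensor at $p$ measures $z_p=x(p)+n_p$, where the $n_p$ are independent centered Gaussians of variance $\sigma^2\in[0,1]$.

Let $p_j(s)$ be the $j$th nearest sensor to $s$, let $d_j(s)$ be its distance, and let $n(s)$ be the number of sensors in $B(s,R)$. The neighborhood $\mathcal K(s)$ consists of these $n(s)$ sensors, or of $p_1(s)$ alone if $n(s)=0$. This is the convention of [1, Sec. VIII-A]. The local communication cost is measured by
$$\mu=\pi\rho R^2 .$$
Throughout, $1\le\mu\le A\log\rho$ for a fixed $A$, and $\rho$ is sufficiently large in terms of the fixed parameters.

An *interpolator of radius $R$* outputs
$$\hat z(s)=\sum_{p\in\mathcal K(s)}v_p(s)z_p,\qquad \sum_p v_p(s)=1. \tag{1}$$
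The real weights are a measurable function of $\mathcal K(s)-s$, which may depend on $\rho,R,\sigma$, and $W$. We require the output power $V=\mathbb E\,\hat z(0)^2$ to be finite. NNS puts all weight on $p_1(s)$.

A *$k$-neighbor interpolator* is defined likewise, except that $\mathcal K(s)$ consists of the $k$ nearest sensors and $\sum_p|v_p|\le S$, with $k$ and $S$ fixed. In this case $R$ is only a unit of length, set by $\mu=1$.

*Goal:* The sink knows all statistics but no positions. We want to minimize its linear reconstruction error
$$D=\inf\ \mathbb E\Big|x(0)-\sum_j c_j\hat z(\tilde s_j)\Big|^2, \tag{2}$$
where the infimum is over finitely many deterministic locations $\tilde s_j$ and coefficients $c_j$. Lower bounds on $D$ hold for every grid, while upper bounds require a sufficiently fine one. Refining the grid does not lengthen the consensus messages (Section V).

## III. Linear Reconstruction

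The three lemmas in this section apply to both kinds of interpolator.

### A. The Residual Spectrum

Define the local and mean frequency responses
$$Y_\xi(s)=\sum_p v_p(s)e^{i\xi\cdot(p-s)},\qquad H(\xi)=\mathbb E\,Y_\xi(0),$$
and the residual $r=\hat z-\mathbb E[\hat z\mid x]$.

**Lemma 1.** *The residual has a bounded continuous spectral density $Q$, and the following hold.*

*(a) If $|H|\ge1/2$ on $\mathcal B$, then $D\le4\int_{\mathcal B}Q$.*

*(b) If $Q(\eta)\ge q$ for $1/2\le|\eta|\le1$, where $0<q\le1$, then $D\ge cq/(1+V)$.*

*(c) Always $D\ge c\sigma^2/\rho$.*

*Proof:* See Appendix A. ∎

### B. Bounds on the Spectrum

To first order, (1) returns the field at the barycenter $t(s)=\sum_pv_p(s)p$. If the drift $t(s)-s$ is a gradient, integration by parts removes its leading contribution to the band. Let $J(s)$ be the least integer $j\ge1$ with $\mathcal K(s)\subset B(s,jR)$.

**Lemma 2.** *Write $Y_\xi(s)=1-i\xi\cdot\nabla F(s)+f_\xi(s)$, where $F$ is locally Lipschitz and both $F(s)$ and $\nabla F(s)$ are functions of $\mathcal K(s)-s$. With all terms evaluated at $s=0$, put*
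$$\Gamma=\mathbb E\Big[J^4\Big(F^2+\sup_{\xi\in\mathcal B}|f_\xi|^2+\sigma^2\sum_pv_p^2\Big)\Big].$$
*Then $Q\le CR^2\Gamma$ on $\mathcal B$.*

*Proof:* See Appendix B. ∎

For lower bounds we modify the configuration behind a ring of shielding sensors, a standard device in geometric probability [12]. Given configurations $\omega,\omega_+,\omega_-$, the *mixed difference* of a quantity $Z$ is
$$Z(\omega)-Z(\omega\cup\omega_+)-Z(\omega\cup\omega_-)+Z(\omega\cup\omega_+\cup\omega_-). \tag{3}$$
Let $\Delta(s)$ be the mixed difference of $\sum_pv_p(s)x(p)$, and let $\mathcal D=B(0,5R)$.

**Lemma 3.** *Let $\omega\subset\mathcal D$ and $\omega_\pm\subset B(0,3R/2)$ be random and independent of $x$. Suppose each configuration in (3) is distributed as $\Lambda\cap\mathcal D$ conditioned on an event of probability at least $\beta$. Suppose also that each point of the circle $|s|=3R$ has $k$ sensors of $\omega$ within distance $R/2$, where $k=1$ for interpolators of radius $R$. Then $\Delta$ vanishes outside $B(0,3R)$, and*
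$$Q(\eta)\ge c\beta R^{-2}\,\mathbb E\Big\|\int e^{-i\eta\cdot s}\Delta(s)\,ds\Big\|_x^2 .$$

*Proof:* See Appendix C. ∎

## IV. Spatial Interpolation

### A. A Converse

**Theorem 4.** *For every $\delta>0$ there is $c>0$ such that every interpolator of radius $R$ satisfies*
$$D\ge c\Big(\frac{\rho^{-3}e^{-(1+\delta)\mu}}{1+V}+\frac{\sigma^2}{\rho}\Big).$$

*Proof:* See Appendix D. ∎

The proof places two sensors on opposite sides of a hole, just too far apart to share a neighborhood. Their mixed difference is then the same for all interpolators, so no choice of weights can cancel it.

### B. Kriging

Fix a model spectrum $\tilde W$ that is isotropic, has finite moments of all orders, and is bounded below on $\mathcal B$. This covers the Gaussian semivariogram of [1], and the true spectrum when it is isotropic. *Kriging for the target $y$* uses the weights on $\mathcal K(s)$ that sum to one and minimize
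$$\kappa^2(v;y)=\int\Big|\sum_pv_pe^{i\xi\cdot p}-e^{i\xi\cdot y}\Big|^2\tilde W(\xi)\,d\xi+\sigma^2\sum_pv_p^2. \tag{4}$$
*Ordinary kriging* takes $y=s$, which is the program [1, eq. (13)]. The text of [1] also describes the weights as non-negative. We call the version with this extra constraint *non-negative kriging*.

**Theorem 5.** *For every $\delta>0$, ordinary kriging of radius $R$ satisfies*
$$c\Big(\rho^{-2}e^{-(1+\delta)\mu}+\frac{\sigma^2}{\rho}\Big)\le D\le C\mu^C\Big(\rho^{-2}e^{-\mu}+\frac{\sigma^2}{\rho}\Big).$$
*The lower bound also holds for non-negative kriging.*

*Proof:* See Appendices E and F. ∎

Kriging removes the drift wherever it can, but what remains in sparse regions has a nonzero integral and therefore enters the band. The drift of NNS is larger, but it is the gradient $-\nabla(d_1^2/2)$. This cancellation is closely related to Sibson's identity for Voronoi cells [13].

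### C. Steered Kriging

We now pass from NNS in sparse regions to kriging in dense regions through a gradient field. Let $m=m(A)$ be the integer given by Lemma 11 in Appendix F with $P=\lceil A\rceil+2$. Set
$$\chi=\min\{1,\max\{0,\,1+\pi\rho d_m^2-\mu\}\},\qquad F=\tfrac12\chi d_1^2 .$$
Define the target
$$y(s)=s+\chi\,(p_1-s)+\pi\rho d_1^2\,\mathbf 1\{0<\chi<1\}\,(p_m-s). \tag{5}$$
Then $y=s-\nabla F$ almost everywhere. If $n(s)<m$, then $y(s)=p_1(s)$, and *steered kriging* copies that sensor. Otherwise it applies kriging for the target $y(s)$. All these quantities are determined by $\mathcal K(s)$, so this is an interpolator of radius $R$.

**Theorem 6.** *Steered kriging has $V\le C$ and*
$$D\le C\mu^C\Big(\rho^{-3}e^{-\mu}+\frac{\sigma^2}{\rho}\Big). \tag{6}$$
*For comparison, NNS has $D\asymp\rho^{-3}+\sigma^2/\rho$.*

*Proof:* See Appendix F. ∎

### D. A Fixed Number of Neighbors

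Fixing the number of neighbors instead of the radius does not remove the loss when the weights are bounded.

**Theorem 7.** *Every $k$-neighbor interpolator has $D\ge c(\rho^{-3}+\sigma^2/\rho)$, where $c$ depends only on $k$, $S$, and $W$. For each fixed $k\ge2$, non-negative kriging from the $k$ nearest sensors has $D\asymp\rho^{-2}+\sigma^2/\rho$.*

*Proof:* See Appendix G. ∎

## V. Compression and Sparse Reconstruction

In this section the field is deterministic, real, and periodic with period $L\ge1$:
$$x(s)=\sum_{\xi\in\Xi}\theta_\xi e^{i\xi\cdot s},\qquad \Xi=\mathcal B\cap\tfrac{2\pi}{L}\mathbb Z^2 .$$
The vector $\boldsymbol\theta$ is $K$-sparse with $\|\boldsymbol\theta\|_2\le1$. We identify it with its real sine and cosine coefficients. Let $\boldsymbol A$ be an $M\times|\Xi|$ matrix with independent $\mathcal N(0,1/M)$ entries.

**Theorem 8.** *Let $\bar D$ be the right side of (6) with a sufficiently large $C$. There are a square grid and a deterministic matrix $\boldsymbol B$, both independent of $\boldsymbol\theta$, with the following property. Let $\hat{\boldsymbol z}$ hold the steered kriging values on the grid, let $M\ge CK\log(e|\Xi|/K)$, and let $0<\nu<1$. With probability at least $1-\nu-2e^{-cM}$, every solution $\boldsymbol\theta^\star$ of*
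$$\min\|\boldsymbol u\|_1\quad\text{subject to}\quad\|\boldsymbol{Au}-\boldsymbol{AB}\hat{\boldsymbol z}\|_2^2\le\bar D/\nu$$
*satisfies $\|\boldsymbol\theta^\star-\boldsymbol\theta\|_2^2\le C\bar D/\nu$.*

*Proof:* See Appendix H. ∎

The network obtains $\boldsymbol{AB}\hat{\boldsymbol z}$ by running the ratio consensus of [1] to convergence, with $\boldsymbol{AB}$ as the projection matrix. The messages have length $M+1$ however fine the grid is. The corresponding guarantee in [1, Thm. 3] is of order $\sigma^2+1/\rho$ per grid point.

## VI. Trade-off and Discussion

Theorems 4–6 give the trade-off between local communication and accuracy.

**Corollary 9.** *Let $\mu/\log\rho\to a\in[0,\infty)$ and $\sigma^2=\rho^{-b}$, where $b\in[0,\infty]$ and $b=\infty$ means no noise. Then $D=\rho^{-\gamma+o(1)}$, with $\gamma$ as follows.*

| Interpolator of radius $R$ | Exponent $\gamma$ |
|---|---|
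| NNS | $\min(3,\,1+b)$ |
| Ordinary kriging | $\min(2+a,\,1+b)$ |
| Steered kriging | $\min(3+a,\,1+b)$ |
| Best with bounded output power | $\min(3+a,\,1+b)$ |

For $b>2$, kriging is worse than NNS by a power of $\rho$ when $a<1$, and better when $a>1$. The crossover is thus at $\log\rho$ sensors per neighborhood. Without noise, steering saves $(1+o(1))\log\rho$ sensors per neighborhood at every target exponent above three. For $b\le1$, noise dominates and all four exponents agree.

The lower bounds concern linear sinks, and they do not cover interpolators whose range and weights are both unbounded. The comparisons assume a sufficiently fine grid. We have not optimized $m$ or the constants, so the results do not locate the crossover in a network of given finite density.

## VII. Conclusion

For a band-limited field, Poisson sensors, and a linear sink without position information, we determined the best error exponent of interpolation from neighborhoods of at most logarithmic mean size. At low noise, minimizing the error at each grid point loses a factor of the sensor density. Displacing the kriging target by a gradient field recovers this factor without using any additional sensor.

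## Appendix

### A. Proof of Lemma 1

Call a random function $U$ *local* if, given $x$, each $U(s)\mathbf 1\{J(s)=j\}$ is determined by the sensors in $B(s,jR)$ and their noise samples. The output $\hat z$ is local. Hence $\hat z(s)\mathbf 1\{J(s)=j\}$ and $\hat z(0)\mathbf 1\{J(0)=l\}$ are independent given $x$ when $|s|>(j+l)R$.

On $\{J\ge2\}$ the weights are bounded, and $\Pr(J=j)$ decays faster than any power of $j$. The $L^2$ norms of these pieces therefore decay faster than any power, and the covariance of $r$ is integrable. With $N=\sum_pv_pn_p$, this covariance is
$$\int e^{i\xi\cdot s}\operatorname{Cov}\big(Y_\xi(s),Y_\xi(0)\big)W(\xi)\,d\xi+\mathbb E\,N(s)N(0).$$
It is continuous because translations act continuously on $L^2$ of the marked Poisson process. So $Q$ exists and is bounded and continuous. For any bounded, compactly supported $\psi\ne0$ and $g_T(s)=e^{-i\eta\cdot s}\psi(s/T)$, it follows that
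$$Q(\eta)=\lim_{T\to\infty}\frac{\mathbb E\operatorname{Var}\big(\int g_T\hat z\mid x\big)}{4\pi^2\|g_T\|_2^2}. \tag{7}$$

The field $\mathbb E[\hat z\mid x]$ is $x$ filtered by $H$, and $r$ is uncorrelated with both of these fields. The error in (2) is thus $\int(|1-hH|^2W+|h|^2Q)$, where $h(\eta)=\sum_jc_je^{i\eta\cdot\tilde s_j}$. Such sums are dense in $L^2$ of any finite measure. Minimizing pointwise gives the Wiener formula
$$D=\int_{\mathcal B}\frac{WQ}{|H|^2W+Q},$$
with integrand $W$ where the denominator vanishes. This proves (a). For (b), the integrand increases with $Q$, and $\int|H|^2W\le V$. Replace $Q$ by $q$ on the annulus and apply Jensen's inequality to $u\mapsto1/u$.

For (c), assume $\sigma>0$ and write an estimate in (2) as $\sum_pw(p,\Lambda)z_p$. Since $V<\infty$, both $\mathbb E\sum w^2$ and $\mathbb E\sum|w|$ are finite. Put $\alpha(y)=\rho\,\mathbb E\,w(y,\Lambda\cup\{y\})$ and $\hat\alpha(\xi)=\int\alpha(y)e^{i\xi\cdot y}dy$. The Mecke formula [14], Jensen's inequality, and Plancherel's theorem give
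$$\mathbb E\sum_pw\,e^{i\xi\cdot p}=\hat\alpha(\xi),\qquad \mathbb E\sum_pw^2\ge\frac1{4\pi^2\rho}\int|\hat\alpha|^2 .$$
With $N_0=\sigma^2/(4\pi^2\rho)$, the error is at least
$$\int\big(|1-\hat\alpha|^2W+N_0|\hat\alpha|^2\big)\ge\int_{\mathcal B}\frac{WN_0}{W+N_0}\ge c\sigma^2/\rho. \qquad∎$$

### B. Proof of Lemma 2

If $U$ is local, the values of $U\mathbf 1\{J=j\}$ at points more than $2jR$ apart are independent given $x$. The conditional variance of its integral is therefore at most $4\pi j^2R^2\int\mathbb E[|U|^2\mathbf 1\{J=j\}\mid x]$. Sum the standard deviations over $j$ and apply Cauchy–Schwarz with $\sum j^{-2}<\infty$. This gives
$$\mathbb E\operatorname{Var}\Big(\int U\,\Big|\,x\Big)\le CR^2\int\mathbb E\big[J(s)^4|U(s)|^2\big]ds. \tag{8}$$

Write $\hat z-x=-\nabla F\cdot\nabla x+f+N$, so that $\|f(s)\|_x^2=\int|f_\xi(s)|^2W(\xi)\,d\xi$. For a compactly supported Lipschitz function $g$, integration by parts gives
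$$\int g(\hat z-x)=\int U,\qquad U=F\operatorname{div}(g\nabla x)+g(f+N). \tag{9}$$
This $U$ is local, and $\mathbb E[J^4|U|^2]\le C\Gamma(|g|^2+|\nabla g|^2)$. Now use (8) and (7) with a smooth $\psi$ and $|\eta|\le1$. ∎

### C. Proof of Lemma 3

If $|s|\ge3R$, then $k$ sensors of $\omega$ lie within $|s|-5R/2$ of $s$, whereas $\omega_\pm$ lie at distance at least $|s|-3R/2>R$. So $\omega_\pm$ do not affect $\mathcal K(s)$. If $|s|\le3R$, then $\mathcal K(s)\subset B(0,4R)$. Both statements remain true after adding any sensors outside $\mathcal D$. Thus $\Delta$ is supported in $B(0,3R)$ and does not depend on such sensors.

In (7), let $\psi$ be the indicator of a square. The support of $g_T$ contains $(1-o(1))\|g_T\|_2^2/(10R)^2$ translates of $\mathcal D$ with disjoint interiors. For the $l$th translate, let $\Phi_l$ be the expectation of $\int g_T\hat z$ given $x$ and the sensor positions in that translate. These configurations are independent, so Bessel's inequality gives
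$$\operatorname{Var}\Big(\int g_T\hat z\,\Big|\,x\Big)\ge\sum_l\operatorname{Var}(\Phi_l\mid x).$$

For each translated configuration $\omega'$ in (3), the conditional mean of $|\Phi_l(\omega')-\mathbb E[\Phi_l\mid x]|^2$ is at most $\operatorname{Var}(\Phi_l\mid x)/\beta$. The coefficients in (3) sum to zero. Hence the mixed difference of $\Phi_l$ has conditional mean square at most $16\operatorname{Var}(\Phi_l\mid x)/\beta$. By the first paragraph, this mixed difference is a translate of $\int e^{-i\eta\cdot s}\Delta(s)\,ds$. Average over $x$ and use stationarity. ∎

### D. Proof of Theorem 4

We first record two facts. For $|p|\le5R$ and $u\in\mathbb R^2$, the assumptions on $W$ give
$$\|x(p)-x(0)-p\cdot\nabla x(0)\|_x\le CR^2,\qquad \|u\cdot\nabla x(0)\|_x\ge c|u|. \tag{10}$$

Next, take a finite set $\mathcal G$ and two further points $h_\pm$. Let $h_0(s)$ be the point of $\mathcal G$ nearest to $s$, and let $h_f(s)$ be the *farther* of $h_\pm$. Put
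$$\varphi(s)=\tfrac12\big(|s-h_0|^2-|s-h_f|^2\big)_+,\qquad\Omega=\{\varphi>0\}.$$
For any function $G(s,h)$, evaluated at the point $h$ nearest to $s$, the mixed difference under adding $h_\pm$ to $\mathcal G$ is almost everywhere
$$\mathbf 1_\Omega(s)\,\big[G(s,h_0)-G(s,h_f)\big]. \tag{11}$$
Indeed, outside $\Omega$ the farther point changes nothing, and inside $\Omega$ the two terms involving the nearer point cancel. Also $\nabla\varphi=\mathbf 1_\Omega(h_f-h_0)$. For bounded $\Omega$ this yields
$$\int_\Omega\sin(\eta\cdot s)(h_0-h_f)\,ds=\eta\int\varphi(s)\cos(\eta\cdot s)\,ds. \tag{12}$$

*The hole.* Let $0<\delta\le1/10$, $0<\epsilon<\delta/2$, and $\mathcal O=B(0,(1+\delta)R)$. Let $\omega_0$ be $\Lambda\cap\mathcal D$ conditioned on two events: $\mathcal O$ is empty, and every square of a grid of mesh $\epsilon R/2$ lying in $\mathcal D\setminus\mathcal O$ is occupied. Then every disc of radius $\epsilon R$ in $\mathcal D\setminus\mathcal O$ contains a sensor, which provides the ring needed in Lemma 3.

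There are $O(\epsilon^{-2})$ squares and $\mu\ge1$, so the conditioning event has probability at least $ce^{-(1+\delta)^2\mu}$. Adding one uniform point in a disc of radius $\epsilon R$ inside $\mathcal O$ multiplies this probability by $\mu\epsilon^2$. For up to three such points in disjoint discs, we may therefore take
$$\beta=ce^{-(1+\delta)^2\mu}. \tag{13}$$

*The mixed difference.* Take $\epsilon=\delta/8$, $\omega=\mathcal G=\omega_0$, and $\omega_\pm=\{h_\pm\}$, with $h_\pm$ uniform in $B(\pm(1+\delta/2)Re_1,\epsilon R)$. Since $|h_+-h_-|>2R$, no location has both points within distance $R$.

If $s$ has a sensor of $\omega$ within $R$, then adding $h_f(s)$ never changes $\mathcal K(s)$. In this case $\Delta(s)=0$ and $s\notin\Omega$. Otherwise, each of the four neighborhoods consists of the nearest sensor alone, whose weight must be one. By (11), every interpolator therefore has
$$\Delta(s)=\mathbf 1_\Omega(s)\,[x(h_0)-x(h_f)].$$

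We have $\Omega\subset B(0,3R)$. For $|s|\le\delta R/8$, we have $|s-h_0|\ge(1+7\delta/8)R$ and $|s-h_f|\le(1+3\delta/4)R$. Hence $\varphi\ge\delta R^2/8$ there, and $\int\varphi\ge cR^4$. For $1/2\le|\eta|\le1$, (10) and (12) give
$$\Big\|\int\sin(\eta\cdot s)\Delta(s)\,ds\Big\|_x\ge cR^4-CR^5. \tag{14}$$
Since $\Delta$ is real, Lemma 3 gives $Q(\eta)\ge cR^6e^{-(1+\delta)^2\mu}$. Use $R^2\ge1/(\pi\rho)$ and Lemma 1(b),(c), and rename $\delta$. ∎

### E. Proof of the Lower Bound in Theorem 5

Put $\zeta=R+\sigma/R$.

**Lemma 10.** *Let $|s|\le3R$ and $\mathcal K(s)\subset\mathcal D$. Consider either non-negative kriging, or ordinary kriging from at most three sensors lying within $R/20$ of distinct points among $Re_2/2,\pm Re_1$. Let $t^*$ be the projection of $s$ onto the convex hull or the affine hull of $\mathcal K(s)$, respectively. For small $\zeta$, we have $\sum|v_p|\le C$ and $|t(s)-t^*|\le CR\sqrt\zeta$.*

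*Proof:* Let $c_0^2=\int\xi_1^2\tilde W$. For any admissible weights with barycenter $t$, Taylor's theorem and isotropy give
$$\big|\kappa(v;s)-c_0|t-s|\big|\le C\zeta R\sum|v_p|.$$
In both cases $\sum|v_p|\le C(1+|t-s|/R)$. In the second case this holds because the points are uniformly affinely independent. Comparing the minimizer with weights of barycenter $t^*$ gives $|t-s|\le|t^*-s|+C\zeta R$. The weights are thus bounded, and
$$|t-t^*|^2\le|t-s|^2-|t^*-s|^2\le C\zeta R^2. \qquad∎$$

If $\sigma/R$ exceeds a fixed small constant, the lower bound follows from Lemma 1(c). We may therefore assume that $\zeta$ is as small as needed.

Fix a small $\tau$ with $3\tau<\delta^2$, and construct $\omega_0$ as in Appendix D with $\epsilon=\tau/2$. Let $p_0$ and $h_\pm$ be uniform in the discs of radius $\epsilon R$ about $Re_2/2$ and $\pm(1-\tau)Re_1$. Set $\omega=\omega_0\cup\{p_0\}$ and $\omega_\pm=\{h_\pm\}$.

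Every $s\in B(0,3R)$ has a sensor of $\omega$ within $R$. For $|s|\le2\delta R$, this sensor is $p_0$. Otherwise, the disc of radius $\epsilon R$ about $s+(1-\epsilon)Rs/|s|$ lies in both $B(s,R)$ and $\mathcal D\setminus\mathcal O$. As in Appendix D, it follows that $\Delta$ vanishes outside the lens $\mathcal L=B(h_+,R)\cap B(h_-,R)$. The triangle inequality and the parallelogram law give
$$B(0,\tau R/2)\subset\mathcal L\subset B(0,\sqrt{3\tau}R).$$

On $\mathcal L$, the four neighborhoods are therefore $\{p_0\}$, $\{p_0,h_+\}$, $\{p_0,h_-\}$, and $\{p_0,h_+,h_-\}$. By Lemma 10, for both versions of kriging, their barycenters divided by $R$ tend uniformly to
$$(0,\tfrac12),\qquad(\tfrac15,\tfrac25),\qquad(-\tfrac15,\tfrac25),\qquad(0,0)$$
as $\tau,\zeta\to0$. The mixed difference of these points is $(0,-3/10)$. For small fixed $\tau$ and small $\zeta$, the second coordinate of the mixed difference of $t(s)$ is thus at most $-R/5$ throughout $\mathcal L$. By (10),
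$$\Big\|\int\cos(\eta\cdot s)\Delta(s)\,ds\Big\|_x\ge cR^3-CR^4,\qquad|\eta|\le1. \tag{15}$$
Lemma 3 and (13) give $Q\ge cR^4e^{-(1+\delta)^2\mu}$ on $\mathcal B$.

Finally, comparison with the NNS weights gives $\kappa^2\le Cd_1^2+\sigma^2$. Since $W\le C\tilde W$, this implies $V\le C$. Apply Lemma 1(b),(c) and rename $\delta$. ∎

### F. Proof of Theorem 6 and the Upper Bound in Theorem 5

We work at $s=0$, and write $\kappa_*^2(y)$ for the minimum of (4).

**Lemma 11.** *(i) For all weights $v$ and targets $y$,*
$$\sup_{\xi\in\mathcal B}\Big|\sum_pv_pe^{i\xi\cdot p}-e^{i\xi\cdot y}\Big|^2+\sigma^2\sum_pv_p^2\le C|\mathcal K|^4\kappa^2(v;y).$$

*(ii) $\kappa_*^2(y)\le C|y-p_1|^2+\sigma^2$.*

*(iii) For each integer $P\ge2$ there is $m$ such that, for all $n\ge m$,*
$$\mathbb E\Big[\sup_{|y|\le2\mu R}\kappa_*^2(y)\,\Big|\,n(0)=n\Big]\le C\mu^{2P}(R^{2P}+\sigma^2).$$

*Proof:* A sum $u$ of $l$ exponentials with real frequencies satisfies $\sup_{[0,1]}|u|\le(\pi l/2)\|u\|_{L^2[0,1]}$ [15, Thm. 2.3]. Every point of $\mathcal B$ lies in some inscribed square. Apply this inequality along both axes of that square with $l=|\mathcal K|+1$, and use the lower bound on $\tilde W$. This proves (i). For (ii), put all weight on $p_1$.

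For (iii), the sensors are independent and uniform in $B(0,R)$. Take $\ell$ disjoint groups of $P(P+1)/2$ sensors. For each group, let $Z$ be the determinant of the monomials of degree less than $P$, evaluated at the points $p/R$. This is a nonzero polynomial on a product of unit discs.

A fixed nonzero polynomial of a uniform point in a convex body satisfies $\Pr(|Z|<u)\le Cu^\alpha$ for some $\alpha>0$ [16]. Choose $\ell\ge3/\alpha$ and $m=\ell P(P+1)/2$. The largest $|Z|$ among the groups, $Z_*$, then has $\mathbb E Z_*^{-2}\le C$.

Use the Lagrange interpolation weights of that group for the target $y$. They sum to one, and Cramer's rule gives $\sum|v_p|\le C\mu^{P-1}/Z_*$. They reproduce polynomials of degree less than $P$, so
$$\Big|\sum_pv_pe^{i\xi\cdot p}-e^{i\xi\cdot y}\Big|\le C|\xi|^P(\mu R)^P/Z_*$$
for all $\xi$ and all $|y|\le2\mu R$. Substitute into (4). ∎

Take $P=\lceil A\rceil+2$. Since $\mu\le A\log\rho$,
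$$R^{2P}\le\mu^PR^4e^{-\mu}. \tag{16}$$
Let $\mathcal E=\{\pi\rho d_m^2>\mu-1\}$. This event equals $\{\chi>0\}$ and contains $\{n<m\}$. Its probability is that of a Poisson variable of mean $\mu-1$ being less than $m$, which is at most $\mu^me^{1-\mu}$. Also $\Pr(J>j)=e^{-\mu j^2}$ for $j\ge1$. Hence
$$\mathbb E[J^8;\mathcal E]\le C\mu^me^{-\mu}. \tag{17}$$

*Ordinary kriging.* Use Lemma 2 with $F=0$. On $\{n<m\}$, parts (i) and (ii) bound the integrand of $\Gamma$ by $CJ^4(J^2R^2+\sigma^2)$. On $\{n\ge m\}$ we have $J=1$, and parts (i) and (iii) bound the contribution by $C\mu^{2P+4}(R^{2P}+\sigma^2)$. By (16) and (17),
$$\Gamma\le C\mu^C(R^2e^{-\mu}+\sigma^2).$$

*Steered kriging.* Use $F=\chi d_1^2/2$, which is locally Lipschitz. Then
$$f_\xi=(Y_\xi-e^{i\xi\cdot y})+(e^{i\xi\cdot y}-1-i\xi\cdot y).$$
By (5), $|y|\le2\mu JR\,\mathbf 1_{\mathcal E}$. So $F$ and the second term are at most $C\mu^2J^2R^2\mathbf 1_{\mathcal E}$ in absolute value. On $\{n<m\}$, the first term vanishes and $\sum v_p^2=1$. On $\{n\ge m\}$, the first term and the noise are bounded by (i) and (iii), as above. Therefore
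$$\Gamma\le C\mu^C(R^4e^{-\mu}+\sigma^2). \tag{18}$$

*NNS.* This rule does not depend on $R$, so take $\mu=1$ and $F=d_1^2/2$. Then $|f_\xi|\le d_1^2/2$, and $\Gamma\le C(R^4+\sigma^2)$.

*The mean response.* Let $\xi\in\mathcal B$. When a sensor is copied, $|Y_\xi-1|\le JR$. When kriging is used, (ii) gives $\kappa_*^2\le C\mu^2J^2R^2+\sigma^2$. If $\sigma\le R$, then (i) gives $|Y_\xi-1|\le C|\mathcal K|^2\mu JR$. If $\sigma>R$, then $\sum v_p^2\le\kappa_*^2/\sigma^2\le C\mu^2J^2$, so
$$|Y_\xi-1|\le JR\sum|v_p|\le C|\mathcal K|^{1/2}\mu J^2R .$$
In every case, $\sup_{\mathcal B}|H-1|\le C\mu^3R\to0$. The same bound on $\kappa_*^2$ gives $V\le C$.

Lemmas 2 and 1(a) now give all three upper bounds. The lower bound for NNS is Theorem 4 with $\mu=1$. ∎

### G. Proof of Theorem 7

Here $\mu=1$ and $V\le CS^2$. Let $\mathcal G$ consist of $\pm Re_2$ and 100 equally spaced points on the circle $|s|=3R$. Let $h_\pm=\pm(1-\tau)Re_1$. For small fixed $\tau$, the set in (11) is the rhombus
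$$\Omega=\{(1-\tau)|s_1|+|s_2|<(\tau-\tau^2/2)R\},$$
and $\int\varphi=cR^4$. Form $\omega$ and $\omega_\pm$ by replacing each site with a cluster of $k$ independent uniform points within distance $\epsilon R$ of it. For each small fixed $\epsilon$, Lemma 3 applies with $\beta=c$.

*General weights.* Call $s\in B(0,3R)$ exceptional if its distances to two of the sites, or to a site and to $Re_1/2$, differ by at most $2\epsilon R$. The exceptional set has area $o(1)R^2$ as $\epsilon\to0$.

Elsewhere, $\mathcal K(s)$ is the cluster of the nearest site, so $t(s)$ lies within $S\epsilon R$ of that site. On the exceptional set, $|t(s)|\le4SR$. By (10) and (11),
$$\int\big\|\Delta(s)-\mathbf 1_\Omega(s)(h_0-h_f)\cdot\nabla x(0)\big\|_x\,ds\le o(1)R^3+CR^4,$$
uniformly over the interpolators. With (12), this gives (14) for a sufficiently small fixed $\epsilon$. Lemmas 3 and 1 prove the first claim.

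*Non-negative kriging.* As in Appendix E, we may assume that $\zeta$ is small. Add to $\omega$ one uniform sensor in $B(Re_1/2,\epsilon R)$. For a non-exceptional $s$ with nearest site $h$, there are two cases:

- If $h$ is closer than $Re_1/2$, then $\mathcal K(s)$ is the cluster of $h$. Put $G(s,h)=h$.
- Otherwise, $\mathcal K(s)$ consists of the added sensor and $k-1\ge1$ points of that cluster. Let $G(s,h)$ be the projection of $s$ onto the segment $[Re_1/2,h]$.

Lemma 10 gives $t(s)=G(s,h)+o(1)R$ as $\epsilon,\zeta\to0$. By (11), the integral of the mixed difference of $t$ is
$$\int_\Omega[G(s,h_0)-G(s,h_f)]\,ds+o(1)R^3 .$$
Each of $\pm Re_2$ equals $h_0$ on half of $\Omega$, and each of $h_\pm$ equals $h_f$ on half of $\Omega$. As $\tau\to0$, the average of the integrand over $\Omega$ therefore tends to
$$R(\tfrac25,0)-R(\tfrac14,0)=R(\tfrac3{20},0).$$
Fix $\tau$ small, and then $\epsilon$ and the bound on $\zeta$. We obtain (15), so Lemmas 3 and 1 give the lower bound.

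For the upper bound, use Lemma 2 with $F=0$, $|f_\xi|\le JR$, and $\sum v_p^2\le1$. Since $|H-1|\le CR$ on $\mathcal B$, Lemma 1(a) applies. ∎

### H. Proof of Theorem 8

Let $\psi=L^{-2}\mathbf 1_{[0,L]^2}*\mathbf 1_{[0,1]^2}$ and $g_\eta(s)=e^{-i\eta\cdot s}\psi(s)$. For $\xi,\eta\in\Xi$, we have $\int g_\eta(s)e^{i\xi\cdot s}ds=\mathbf 1\{\xi=\eta\}$. Hence
$$\hat\theta_\eta=H(\eta)^{-1}\int g_\eta\hat z$$
is unbiased for $\theta_\eta$. Appendix F gives $|H|\ge1/2$ on $\mathcal B$.

Apply (8) and (9), which remain valid for deterministic $x$. We have $|g_\eta|+|\nabla g_\eta|\le CL^{-2}\mathbf 1_{[0,2L]^2}$. By stationarity of the sensors and Parseval's identity,
$$\int_{[0,2L]^2}\mathbb E[J^4|f|^2]\,ds=4L^2\sum_\xi|\theta_\xi|^2\,\mathbb E\big[J(0)^4|f_\xi(0)|^2\big]\le4L^2\Gamma .$$
The terms containing $F$ and $N$ are likewise at most $CL^2\Gamma$. Thus $\operatorname{Var}\hat\theta_\eta\le CR^2\Gamma/L^2$. Since $|\Xi|\le CL^2$, (18) gives $\mathbb E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|_2^2\le\bar D/4$.

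The output $\hat z$ is mean-square continuous, uniformly over $\|\boldsymbol\theta\|_2\le1$. Replacing the integrals by Riemann sums on a sufficiently fine grid therefore defines $\boldsymbol B$ with $\mathbb E\|\boldsymbol B\hat{\boldsymbol z}-\boldsymbol\theta\|_2^2\le\bar D$. Multiplication by the independent matrix $\boldsymbol A$ preserves this expectation. By Markov's inequality, $\boldsymbol\theta$ is feasible with probability at least $1-\nu$.

With probability at least $1-2e^{-cM}$, the matrix $\boldsymbol A$ has restricted isometry constant $\delta_{2K}\le0.4$ [17]. In that case, whenever a $K$-sparse vector is feasible, $\ell_1$ minimization recovers it to within an absolute constant times the constraint radius [18]. ∎

## References

[1] C. Lindberg, A. Graell i Amat, and H. Wymeersch, "Compressed sensing in wireless sensor networks without explicit position information," *IEEE Trans. Signal Inf. Process. Netw.*, vol. 3, 2017.

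[2] N. A. C. Cressie, *Statistics for Spatial Data*. Wiley, 1993.

[3] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," arXiv:0707.0796, 2007.

[4] A. Kumar, "Bandlimited signal reconstruction from the distribution of unknown sampling locations," arXiv:1303.1285, 2013.

[5] M. Lombardi, "Interpolation and smoothing," arXiv:astro-ph/0208533, 2002.

[6] A. Gribov and K. Krivoruchko, "Geostatistical mapping with continuous moving neighborhood," *Math. Geol.*, vol. 36, 2004.

[7] J. Rivoirard and T. Romary, "Continuity for kriging with moving neighborhood," *Math. Geosci.*, vol. 43, 2011.

[8] S. Yakowitz, J. E. Krimmel, and F. Szidarovszky, "Weighted Monte Carlo integration," *SIAM J. Numer. Anal.*, vol. 15, 1978.

[9] R. Leluc, F. Portier, J. Segers, and A. Zhuman, "Speeding up Monte Carlo integration: Control neighbors for optimal convergence," arXiv:2305.06151, 2023.

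[10] M. A. Klatt, G. Last, L. Lotz, and D. Yogeshwaran, "Invariant transports of stationary random measures: Asymptotic variance, hyperuniformity, and examples," arXiv:2506.05907, 2025.

[11] L. Lotz and M. A. Klatt, "Persistence of asymptotic variance under transport: From hyperfluctuation to stealthy hyperuniformity," arXiv:2605.22803, 2026.

[12] M. D. Penrose and J. E. Yukich, "Central limit theorems for some graphs in computational geometry," *Ann. Appl. Probab.*, vol. 11, 2001.

[13] R. Sibson, "A vector identity for the Dirichlet tessellation," *Math. Proc. Cambridge Philos. Soc.*, vol. 87, 1980.

[14] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[15] T. Erdélyi, "Inequalities for exponential sums," arXiv:1602.02315, 2016.

[16] A. Carbery and J. Wright, "Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$," *Math. Res. Lett.*, vol. 8, 2001.

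[17] R. Baraniuk, M. Davenport, R. DeVore, and M. Wakin, "A simple proof of the restricted isometry property for random matrices," *Constr. Approx.*, vol. 28, 2008.

[18] E. J. Candès, "The restricted isometry property and its implications for compressed sensing," *C. R. Math.*, vol. 346, 2008.
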